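# Beyond the Heaviest User: How to Truncate Multiple Self-Join Queries under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong, Sun and Yi answer $d$ select-join-aggregate queries under user-level $(\varepsilon,\delta)$-differential privacy with $\ell_2$ error about $\sqrt d$ times the contribution of the heaviest user. Without self-joins, one does better on skewed data by truncating many heavy users. With self-joins, their sensitivity bound grows with the number of truncated users, which can cancel the whole gain. We give a polynomial-time mechanism that avoids this loss.

Suppose that $\varepsilon\le1$ is constant, each join result references a bounded number of users, there are at most $1/\delta$ users, and the largest contribution lies in $[1,2^{1/\delta}]$. Up to logarithmic factors, our error is then at most the sum of the $\lceil\sqrt d\rceil$ largest contributions. It is also within a factor $\tilde O(d^{1/3}+\sqrt{d/\rho})$ of any private mechanism that is tailored to the database but must stay accurate when join results of up to $\rho$ users are removed. For $\delta\le1/(4d)$, both guarantees are tight up to logarithmic factors: the first over the instances obeying any given sequence of contribution bounds, and the second for every $\rho$.

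**KEYWORDS:** Differential privacy; Self-joins; Truncation; Instance optimality

## 1 INTRODUCTION

In a relational database, one person may own arbitrarily many tuples, so no fixed amount of noise hides every possible user. The standard remedy under *differential privacy* (DP) is *truncation*: discard data until nobody contributes more than a threshold $r$, and add noise proportional to $r$. Lowering $r$ trades noise for bias.

### 1.1 Truncation for Multiple Queries

Consider $d$ queries with nonnegative values, such as the groups of a group-by query. The *contribution* of a user is the $\ell_2$ norm of what the answer vector loses when that user is deleted. Let $s_1\ge s_2\ge\cdots$ be the contributions.

Without self-joins, the answer is a sum of per-user vectors. Truncating the $t$ heaviest users gives bias at most $s_1+\dots+s_t$ and noise about $\sqrt d\,s_{t+1}$, so one should truncate about $\sqrt d$ users [15].

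**Challenge 1: Many truncated users.** With self-joins, a join result references several users, and truncating one of them changes the contributions of others. Dong, Sun and Yi [10] handle this with a convex program that deletes users fractionally. If it deletes $t$ users in total, they bound the sensitivity of the result by $(2t+2)r$. They therefore keep $t$ logarithmic and obtain error $\tilde O(\sqrt d\,s_1)$. A small group of heavy users can thus determine the noise in every query. In their graph experiments, the highest-degree nodes are removed beforehand because of the error they would cause.

### 1.2 From the Worst Case to the Given Instance

**Challenge 2: The optimality ratio.** The error $\sqrt d\,s_1$ is optimal in the worst case over instances with a given $s_1$, but it can be far from optimal on a particular instance. If all users hold the same vector, a mechanism designed for that instance needs only one noisy count and has error $O(s_1/\varepsilon)$. For a single query, R2T [9] competes with all such tailored mechanisms up to logarithmic factors. For $d$ queries, the mechanism of [10] loses a factor of $\sqrt d$ on this example. We ask how much of that factor is necessary when self-joins are present.

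### 1.3 Our Results

Let $\ell$ bound the number of users referenced by a join result. Throughout, $\varepsilon\le1$ and $\delta\le1/100$. The notation $\tilde O$ hides factors polynomial in $\ell$, $1/\varepsilon$ and $\log(d/\delta)$. Our mechanism is private on all instances. Its accuracy guarantees hold on *admissible* instances, which have at most $1/\delta$ users and satisfy $1\le s_1\le2^{1/\delta}$.

Our main result (Theorem 5.8) is a polynomial-time mechanism with error

$$\tilde O\Big(\min_{1\le t\le d}\big(\Delta_t+\sqrt d\,r_t\big)\Big).\tag{1}$$

Here $\Delta_t$ is the largest joint contribution of $t$ users. The quantity $r_t$ is at most the largest contribution that remains after the best choice of $t$ users is deleted. It is smaller still if the remaining data lie close to a low-dimensional subspace. The term $\sqrt d\,r_t$ carries no factor of $t$, and this has two consequences.

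- **Skewed data (Corollary 6.1).** The error is $\tilde O(s_1+\dots+s_{\lceil\sqrt d\rceil})$, as it is without self-joins.
- **Instance optimality (Theorem 6.2).** For every $\rho\ge1$, the error is within a factor $\tilde O(d^{1/3}+\sqrt{d/\rho})$ of the best error that a tailored DP mechanism can guarantee when join results of up to $\rho$ users may be removed.

For $d\ge144$ and $\delta\le1/(4d)$, Theorems 4.3 and 4.4 match both bounds up to the hidden factors, using instances without self-joins. For constant $\ell$ and $\varepsilon$, self-joins therefore cost only logarithmic factors in either measure.

*Example 1.1.* Let each join result reference a customer and a supplier, with each supplier occurring once. There are $\sqrt d$ heavy customers, and the $i$th has contribution $\sqrt d/i$. There are also many light customers with contribution 1. Some have a single result of value 1, and these are spread over all groups. The others have one result of value $1/\sqrt d$ in each group.

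The bound of [10] is about $d$. Truncating each query separately needs a threshold near 1 in every group, so composition also gives about $d$. Limiting the number and the norm of a user's results separately gives no better bound. The bound (1) is $\tilde O(\sqrt d)$. □

We do not try to make the truncated answer insensitive. We show that whenever it moves far, it moves along the contribution vectors of the partially deleted users, and we add extra noise in those directions. The directions are themselves private, and with self-joins they depend on who else was deleted. Our main technical step is a convex program that keeps the deletion weights and these directions stable together.

## 2 RELATED WORK

User-level DP with foreign keys was formalized in [18]. R2T [9] treats one query with self-joins, extending the linear programs of [16]. The closest work is [10], which gives the bound $\tilde O(\sqrt d\,s_1)$. We reuse its fractional deletion of users and its use of the sparse vector technique. DP-S4S [21] addresses the scalability of such mechanisms.

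Vector-valued Lipschitz extensions are known for degree distributions [22]. Aden-Ali et al. [1] recently gave one for sums of vectors on the edges of a graph. It tolerates many high-degree nodes and depends on $\varepsilon$ better than our mechanism does. Its noise scales with the product of a degree bound and a bound on each edge's norm, and it is restricted to $\ell=2$. Afzali, Ashtiani and Smith [2] evaluate arbitrary vector-valued functions with finite range, with accuracy determined by the effect of deleting about $d^{2.5}$ users.

For sums of per-user vectors, quantile-based truncation is analyzed in [15]. Benchmarks based on subsets of the data appear in [8, 9]. Mean estimation with an unknown anisotropic covariance is studied in [7, 13], and ellipsoidal noise for a known geometry in [20].

Two ideas that we use come from private statistics. One is to add Gaussian noise whose covariance is a stable function of the data [3, 4, 11]. The other is to stabilize a convex relaxation with a strongly convex objective [17]. In those works, deleting one record does not change the other records. The difficulty here is that it changes other users' contributions. Our lower bounds apply the fingerprinting method [5, 6].

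## 3 PRELIMINARIES

### 3.1 SJA Queries

We use the model of [10, 18]. Each result of a select-join-aggregate (SJA) query has a value and references at most $\ell$ users, where $\ell$ is public. Deleting a user deletes the results that reference that user.

For a nonempty set $e$ of users, let the $k$th coordinate of $w_e\in\mathbb R^d$ be the total value of the results of the $k$th query that reference exactly $e$. We call $e$ an *edge* if $w_e\ne0$. An instance $\mathbf I$ is thus a set $V$ of $N$ users together with vector-weighted edges of size at most $\ell$, and

$$\mathbf Q(\mathbf I)=\sum_e w_e .$$

Mechanisms are defined on all such instances, and values may be negative. The instance $\mathbf I-B$ omits the users in $B$ and all edges meeting $B$. We call $\mathbf I$ and $\mathbf I-\{v\}$ *neighbors*. An instance is *self-join-free* if all its edges are singletons.

### 3.2 Contributions

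We write $\|\cdot\|$ for the $\ell_2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_\Sigma=\|\Sigma^{-1/2}z\|$. For $S\subseteq V$, define

$$Z_S(\mathbf I)=\Big\{\sum_{e\cap S\ne\emptyset}c_ew_e:\ |c_e|\le1\Big\},\qquad \Delta_t=\max_{|S|\le t}\ \max_{z\in Z_S(\mathbf I)}\|z\| .$$

The contribution of $u$ is the largest norm in $Z_u=Z_{\{u\}}$. The sorted contributions, padded with zeros, are $s_1\ge s_2\ge\cdots$. For nonnegative values this agrees with Section 1, and $\Delta_1=s_1$ is the downward sensitivity used in [10]. Splitting $S$ into parts shows that

$$\Delta_t\le s_1+\dots+s_t,\qquad \Delta_{t'}\le\lceil t'/t\rceil\,\Delta_t .\tag{2}$$

**Definition 3.1.** The *residual radius* $r_t$ is the least $r$ for which there are a set $B$ of at most $t$ users and a matrix $C\succeq0$ with $\operatorname{tr}C\le t$ such that $\|z\|_{\mathrm{Id}+C}\le r$ for all $u\notin B$ and all $z\in Z_u(\mathbf I-B)$.

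Taking $C=0$ gives $r_t\le s_{t+1}$.

### 3.3 Differential Privacy and Optimality

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in Y]\le \exp(\varepsilon)\Pr[\mathcal M(\mathbf I')\in Y]+\delta$ for all neighbors $\mathbf I,\mathbf I'$ and all events $Y$. Let $\mathrm{Err}(\mathcal M,\mathbf I)$ be the least $\xi$ such that $\|\mathcal M(\mathbf I)-\mathbf Q(\mathbf I)\|\le\xi$ with probability at least $0.99$.

**Definition 3.2.** The set $\mathcal D_\rho(\mathbf I)$ contains the instances obtained by choosing at most $\rho$ users and deleting any of these users and any of their edges. Put

$$\mathcal L(\mathbf I,\rho)=\inf_{\mathcal M'}\ \max_{\mathbf I'\in\mathcal D_\rho(\mathbf I)}\mathrm{Err}(\mathcal M',\mathbf I'),$$

where $\mathcal M'$ ranges over all $(\varepsilon,\delta)$-DP mechanisms. A mechanism $\mathcal M$ is *$(\rho,c)$-optimal* if $\mathrm{Err}(\mathcal M,\mathbf I)\le c\,\mathcal L(\mathbf I,\rho)$ for every admissible $\mathbf I$.

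This follows the down-neighborhood optimality of [9], with one difference that matters for $\ell\ge2$: a user may lose only some of their edges, as happens when a predicate is tightened. This can make $\mathcal L$ larger than it would be with whole-user deletions alone.

### 3.4 Tools

The first tool is a standard comparison of Gaussians (see [4, 11]).

**Lemma 3.3.** *Let $\Lambda=\ln(1/\delta)$. There is an absolute constant $c>0$ such that, if $\Omega,\Omega'\succ0$ and*

$$\|\mu'-\mu\|_\Omega\le c\varepsilon/\sqrt\Lambda,\qquad \|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|_F\le c\varepsilon/\Lambda,$$

*then $\mathcal N(\mu,\Omega)$ and $\mathcal N(\mu',\Omega')$ satisfy the $(\varepsilon,\delta)$-DP inequality in both directions.*

*Proof.* Change coordinates so that $\mu=0$, $\Omega=\mathrm{Id}$ and $\Omega'=\operatorname{diag}(\lambda)$. The log density ratio at $y$ is

$$\tfrac12\sum_i\Big(\tfrac1{\lambda_i}-1+\ln\lambda_i+\tfrac{\mu_i'^2}{\lambda_i}\Big)+\tfrac12\sum_i\Big(\tfrac1{\lambda_i}-1\Big)(y_i^2-1)-\sum_i\tfrac{\mu'_iy_i}{\lambda_i}.$$

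Let $y$ be standard Gaussian. By Bernstein's inequality and the Gaussian tail bound, this expression is $O(\Lambda\|\lambda-\mathbf 1\|+\sqrt\Lambda\|\mu'\|)\le\varepsilon$ with probability at least $1-\delta$. The hypotheses are symmetric up to a factor of 2, which gives the other direction. □

The *sparse vector technique* (SVT) is $\varepsilon$-DP. It takes a threshold $T$ and a sequence of sensitivity-1 queries $f_1,f_2,\dots$, and returns an index.

**Lemma 3.4** ([12]; see [10, Lemma 3.8]). *Suppose $f_k\ge T+\frac6\varepsilon\ln\frac2\beta$. With probability at least $1-\beta$, the returned index $i$ satisfies $i\le k$ and $f_i\ge T-\frac6\varepsilon\ln\frac{2k}\beta$.*

**Lemma 3.5** (Pietsch factorization; see [23]). *Let $y_1,\dots,y_n$ be nonzero vectors with $\|\sum_jc_jy_j\|\le1$ whenever all $|c_j|\le1$. Then some positive probability vector $\mu$ satisfies $\sum_jy_jy_j^\top/\mu_j\preceq\frac\pi2\mathrm{Id}$.*

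## 4 LOWER BOUNDS WITHOUT SELF-JOINS

We first establish the bounds that our mechanism has to meet. The following lemma holds for every $\ell$ and is used again in Section 6.

**Lemma 4.1.** *Let $E_1,\dots,E_m$ be disjoint sets of edges of $\mathbf I$, where all edges in $E_i$ contain a user $u_i$. Let $q_1,\dots,q_m$ be orthonormal, and put $g_i=|\langle q_i,\sum_{e\in E_i}w_e\rangle|$. For uniformly random $b\in\{0,1\}^m$, obtain $\mathbf I_b$ by deleting each $E_i$ with $b_i=0$. Then any $(\varepsilon,\delta)$-DP mechanism has error at least $\|g\|/9$ on $\mathbf I_b$ with probability at least $1/18$.*

*Proof.* Assume $g\ne0$. Let $G_i$ be the event that the error in direction $q_i$ has magnitude at least $g_i/2$. Flipping $b_i$ shifts the true answer by $g_i$ in this direction. An output that avoids $G_i$ before the flip therefore lies in $G_i$ after it.

The two instances coincide once $u_i$ is deleted. Applying DP twice and averaging over $b$ gives $1-\Pr[G_i]\le\exp(2)\Pr[G_i]+4\delta$, so $\Pr[G_i]\ge1/9$.

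The variable $X=\sum_ig_i^2\mathbf 1[G_i]/\|g\|^2$ lies in $[0,1]$ and has mean at least $1/9$. Hence $\Pr[X\ge1/18]\ge1/18$. The squared error is at least $X\|g\|^2/4$, which proves the claim. □

For the rest of this section, assume $d\ge144$ and $\delta\le1/(4d)$.

**Lemma 4.2.** *Let $n,m\ge1$ be integers with $12n\sqrt m\le\sqrt d$. Draw $p$ uniformly from $[0,1]^d$. Given $p$, draw independent $x_{ik}\sim\mathrm{Bin}(m,p_k)/m$ for $i\le n$ and $k\le d$. Give user $i$ the vector $\beta_ix_i$, where the $\beta_i\ge0$ are fixed and $\beta=\sum_i\beta_i>0$. Then any $(\varepsilon,\delta)$-DP mechanism has error at least $\beta\sqrt d/24$ with probability at least $1/24$.*

*Proof.* Divide the output by $\beta$ and project it onto $[0,1]^d$, obtaining $y$. The original error is at least $\beta\|y-\bar x\|$, where $\bar x=\sum_i\beta_ix_i/\beta$.

Let $T_i=\langle y,x_i-p\rangle$ and $f_k(p_k)=\mathbb E[y_k\mid p_k]$. Differentiating the binomial likelihood and integrating by parts gives

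$$m\sum_i\mathbb E[y_k(x_{ik}-p_k)]=\int_0^1\theta(1-\theta)f_k'(\theta)\,d\theta=\mathbb E[(2p_k-1)y_k].$$

Since $\mathbb E[(2p_k-1)\bar x_k]=1/6$, summing over $k$ yields

$$m\sum_i\mathbb ET_i\ge d/6-\sqrt d\ \mathbb E\|y-\bar x\|.$$

Define $T'_i$ in the same way as $T_i$, but run the mechanism without user $i$. Then $T_i'$ has mean zero and variance at most $d/(4m)$, so $\mathbb E(T'_i)_+\le\frac14\sqrt{d/m}$. As $T_i\le d$, privacy implies

$$\mathbb ET_i\le\exp(\varepsilon)\,\mathbb E(T_i')_++\delta d\le\sqrt{d/m}.$$

Thus $m\sum_i\mathbb ET_i\le n\sqrt{md}\le d/12$, and so $\mathbb E\|y-\bar x\|\ge\sqrt d/12$. The claim follows because $\|y-\bar x\|\le\sqrt d$. □

**Theorem 4.3.** *Let $d\ge144$ and $\delta\le1/(4d)$. Let $b_1\ge b_2\ge\dots\ge0$ with $2\le b_1\le2^{1/\delta}$. For every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$, some admissible self-join-free instance with $s_i\le b_i$ for all $i$ has*

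$$\mathrm{Err}(\mathcal M,\mathbf I)=\Omega\big(b_1+\dots+b_{\lceil\sqrt d\rceil}\big).$$

*Proof.* Apply Lemma 4.2 with $m=1$, $n=\lfloor\sqrt d/12\rfloor$ and $\beta_i=b_i/\sqrt d$. The instance is admissible whenever $x_1$ has at least $d/4$ ones, which fails with probability at most $\exp(-d/8)$. So on some admissible instance the error is at least $\frac1{24}\sum_{i\le n}b_i$ with probability above $0.01$. Since the $b_i$ are nonincreasing, this is a constant fraction of the stated sum. □

**Theorem 4.4.** *Let $d\ge144$, $\delta\le1/(4d)$ and $\rho\ge1$. Every $(\rho,c)$-optimal $(\varepsilon,\delta)$-DP mechanism has $c=\Omega(\varepsilon d^{1/3}+\sqrt{d/\rho})$, even if only self-join-free instances are considered.*

*Proof.* For the second term, give $d$ users the $d$ standard basis vectors and apply Lemma 4.1. Some $\mathbf I_b$ with $b\ne0$ has $\mathrm{Err}\ge\sqrt d/9$. The mechanism with constant output $\mathbf Q(\mathbf I_b)$ shows that $\mathcal L(\mathbf I_b,\rho)\le\sqrt\rho$.

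For the first term, apply Lemma 4.2 with $n=m=\beta_i=\lfloor(d/144)^{1/3}\rfloor$. With probability at least $1/24$, the error is at least $n^2\sqrt d/24$. Moreover,

$$\mathbb E\max_{S}\Big\|\sum_{i\in S}(x_i-p)\Big\|^2\le\sum_{i,j}\mathbb E|\langle x_i-p,x_j-p\rangle|\le\frac d4+\frac{n\sqrt d}4\le\frac d2 .$$

The maximum therefore exceeds $50d$ with probability at most $0.01$. The vectors are integral, so the instance is admissible unless they are all zero, which has probability at most $2^{-d}$. Hence we can fix $p$ and an admissible instance $\mathbf I$ for which the maximum is at most $50d$ and $\mathrm{Err}\ge n^2\sqrt d/24$.

A tailored mechanism counts the singleton edges, adds $\mathrm{Lap}(1/\varepsilon)$, and multiplies the result by the vector $np$. It is $\varepsilon$-DP. On every instance in $\mathcal D_\rho(\mathbf I)$, with probability $0.99$ its error is at most

$$n\sqrt d\,\big(\ln(100)/\varepsilon+\sqrt{50}\big)\le12n\sqrt d/\varepsilon .$$

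Thus $c\ge\varepsilon n/288$. □

## 5 TRUNCATION WITH SELF-JOINS

### 5.1 Why Truncating Many Users Is Hard

Let $a_u\in[0,1]$ be the extent to which user $u$ is deleted, and let $L_u$ be the contribution vector that $u$ retains. A strongly convex objective keeps $a$ stable in $\ell_2$ between neighbors. The truncated answer moves by roughly $\sum_u(a_u-a'_u)L_u$. If $t$ users are partially deleted, $\ell_2$ stability bounds this only by about $\sqrt t\,r$.

We hide this movement with noise of covariance proportional to $\sum_ua_uL_uL_u^\top$, which is cheap because its trace does not grow with $d$. For this to be private, the vectors $L_u$ must also be stable, and stability of $a$ does not imply that.

*Example 5.1.* Join each of $t$ customers to each of $\sqrt t$ suppliers. Every edge of customer $i$ has value $1/\sqrt t$ in group $i$, so all contributions equal 1. Reducing every supplier's weight by $t^{-1/4}$ is a step of $\ell_2$ length 1. It changes the matrix of the customers' vectors by $t^{1/4}$ in Frobenius norm. □

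Our objective therefore also charges each partially deleted user for the data they retain.

### 5.2 A Convex Program

Fix a threshold $r>0$. For a sufficiently large absolute constant $c_0$, set

$$\Lambda=\ln(1/\delta),\qquad \sigma=c_0\Lambda^{3/2}/\varepsilon,\qquad\gamma=c_0\ell\Lambda/\varepsilon .$$

The variables are $x=(a,\nu,\Sigma)$, where $a\in[0,1]^V$, $\nu_{ue}\ge0$ for each edge $e$ and each $u\in e$, and $\Sigma\succeq\mathrm{Id}$. Write $a(e)=\sum_{u\in e}a_u$ and define

$$h_e=(1-a(e))_+,\qquad p_{ue}=h_e^2/\sqrt{\nu_{ue}},\qquad P_u=(p_{ue},\ p_{ue}h_e)_{e\ni u},$$

with the conventions $0/0=0$ and $y/0=\infty$ for $y>0$. The vector $P_u$ has two coordinates per edge, so that its stability will imply stability of the $h_e$.

Let $H(a)=a\ln(a/\delta)-a+\delta$. This function is nonnegative, with $H(\delta)=0$ and $H(1)\le\Lambda$. The program is

$$\begin{aligned}\min\quad&\Psi(x)=\sum_u\big(a_u\|P_u\|^2+5H(a_u)\big)+\sigma^2\big(\operatorname{tr}\Sigma-\ln\det\Sigma-d\big)\\ \text{s.t.}\quad&\sum_{e\ni u}\nu_{ue}w_ew_e^\top\preceq r^2\Sigma,\qquad\|P_u\|\le1\qquad(u\in V).\end{aligned}\tag{3}$$

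Let $\Psi^*(\mathbf I,r)$ be its infimum. The product $a\|P\|^2$ is not convex, but the entropy term more than compensates.

**Lemma 5.2.** *Let $\varphi(a,P)=a\|P\|^2+5H(a)$. For $a,a'\in[0,1]$ and $\|P\|,\|P'\|\le1$,*

$$\frac{\varphi(a,P)+\varphi(a',P')}2-\varphi\Big(\frac{a+a'}2,\frac{P+P'}2\Big)\ge\frac{(\sqrt a-\sqrt{a'})^2+(a+a')\|P-P'\|^2}{16}.$$

*Proof.* Write $a,a'=m\pm\alpha$ and $P,P'=\bar P\pm D$. The case $m=0$ is trivial. The product term contributes

$$m\|D\|^2+2\alpha\langle\bar P,D\rangle\ge\tfrac m2\|D\|^2-2\alpha^2/m$$

to the left side. The entropy term contributes at least $5\alpha^2/(2m)$, because $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$ on $[-1,1]$. The total is at least $\frac m2\|D\|^2+\frac{\alpha^2}{2m}$. Finally, $(\sqrt a-\sqrt{a'})^2\le2\alpha^2/m$. □

**Convexity.** Each coordinate of $P_u$ has the form $y^2/z$, where $y\in\{h_e,h_e^{3/2}\}$ is nonnegative and convex and $z=\sqrt{\nu_{ue}}$ is concave. It is therefore a nonnegative convex function of $x$, and the feasible region is convex. By Lemma 5.2 and continuity, $\varphi$ is convex on its domain. It is also nondecreasing in each nonnegative coordinate of $P$. Hence $\Psi$ is convex on the feasible region.

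**Computation.** Setting $a=\mathbf 1$, $\nu=0$ and $\Sigma=\mathrm{Id}$ shows that $\Psi^*\le5\Lambda N$. Since

$$\operatorname{tr}\Sigma-\ln\det\Sigma-d\ge\tfrac12\operatorname{tr}\Sigma-d,\tag{4}$$

imposing $\operatorname{tr}\Sigma\le4d+N$ does not change the infimum. This also bounds every $\nu_{ue}$.

For rational inputs, the resulting region has outer radius $2^{\mathrm{poly}}$ in the input size. It contains a ball of radius $2^{-\mathrm{poly}}$ around a point with $\Sigma=2\,\mathrm{Id}$, small $\nu$, and $a$ close to $\mathbf 1$. The ellipsoid method [14] thus finds, in polynomial time, a feasible point $x(\mathbf I,r)$ of value at most $\Psi^*+1$. Our analysis holds for any such point.

```
Algorithm 1: Release at a fixed threshold
Input: I, r, ε, δ
1  (a, ν, Σ) ← x(I, r)
2  F ← sum over edges e of h_e^4 · w_e
3  L_u ← sum over edges e containing u of h_e^3 · w_e, for each user u
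4  A ← σ² r² Σ + sum over users u of a_u · L_u L_uᵀ
5  return a sample from N(F, γ² A)
```

### 5.3 Privacy

In this subsection we rescale the $w_e$ so that $r=1$. Let $\mathbf I'=\mathbf I-\{v\}$, $x=x(\mathbf I,1)$ and $x'=x(\mathbf I',1)$.

Extend $x'$ to $\mathbf I$ by setting $a'_v=1$ and $\nu'_{ue}=0$ on all edges containing $v$. These edges then have $h'_e=0$. The extension is feasible, increases the objective by $5H(1)\le5\Lambda$, and changes neither $F$ nor $A$. From now on, primes refer to this extended point. Put $\zeta_u=\sqrt{a'_u}-\sqrt{a_u}$.

**Lemma 5.3.** *We have $0\le\Psi^*(\mathbf I,1)-\Psi^*(\mathbf I',1)\le5\Lambda$. Moreover,*

$$\|\zeta\|^2+\sum_u(a_u+a'_u)\|P_u-P'_u\|^2\le48\Lambda,\tag{5}$$

$$\Sigma'\preceq2\Sigma,\qquad\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F^2\le54\Lambda/\sigma^2.\tag{6}$$

*Proof.* Restricting a feasible point from $\mathbf I$ to $\mathbf I'$ preserves feasibility and cannot increase the objective. Together with the extension above, which applies to any feasible point, this proves the first claim.

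The midpoint $\bar x$ of $x$ and $x'$ is feasible for $\mathbf I$. Therefore

$$\tfrac12\big(\Psi(x)+\Psi(x')\big)-\Psi(\bar x)\le1+\tfrac52\Lambda\le3\Lambda.\tag{7}$$

Coordinatewise, $0\le P_u(\bar x)\le(P_u+P'_u)/2$. So each user contributes to the left side of (7) at least the amount in Lemma 5.2. If $\lambda_i$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, the matrix term contributes

$$\sigma^2\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\ge\frac{\sigma^2}2\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2 .$$

All these amounts are nonnegative, which gives (5). The last sum is at most $6\Lambda/\sigma^2\le1/9$. Hence every $\lambda_i\le2$, and (6) follows. □

The next lemma shows that the noise directions are stable, and that they account for all large movement of $F$. Let $W$ be the matrix with columns $\sqrt{a_u}L_u$.

**Lemma 5.4.** *With constants independent of $c_0$:*

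1. *$\|\Sigma^{-1/2}(W'-W)\|_F=O(\sqrt\Lambda)$.*
2. *$F'-F=-8W\zeta+\xi$ for a vector $\xi$ with $\|\xi\|_\Sigma=O(\ell\Lambda)$.*

*Proof.* Fix a user $u$. By (3), the matrix with columns $\sqrt{\nu_{ue}}\,\Sigma^{-1/2}w_e$, for $e\ni u$, has operator norm at most 1. Thus

$$\Big\|\sum_{e\ni u}c_ew_e\Big\|_\Sigma^2\le\sum_{e\ni u}c_e^2/\nu_{ue}\tag{8}$$

for all coefficients $c_e$. In particular, $\|L_u\|_\Sigma\le1$.

Put $\hat h_e=\max(h_e,h_e')$ and $\hat p_{ue}=\max(p_{ue},p'_{ue})$. Apply (8) to the edges with $h_e\ge h'_e$, and apply its primed version to the others. Since $\Sigma'\preceq2\Sigma$, Cauchy–Schwarz gives

$$|c_e|\le\hat h_e^2\,y_e\ \text{ for all }e\ni u\quad\Longrightarrow\quad\Big\|\sum_{e\ni u}c_ew_e\Big\|_\Sigma^2\le3\sum_{e\ni u}\hat p_{ue}^2\,y_e^2.\tag{9}$$

*Part 1.* The identity $p(h-h')=(ph-p'h')-h'(p-p')$ and its symmetric version show that

$$\hat p_{ue}|h_e-h'_e|\le|p_{ue}h_e-p'_{ue}h'_e|+|p_{ue}-p'_{ue}|.$$

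Hence $\sum_{e\ni u}\hat p_{ue}^2(h_e-h_e')^2\le2\|P_u-P'_u\|^2$. As $|h_e^3-h_e'^3|\le3\hat h_e^2|h_e-h'_e|$, inequality (9) yields

$$\|L'_u-L_u\|_\Sigma^2\le54\,\|P_u-P'_u\|^2.$$

Column $u$ of $W'-W$ is $\zeta_uL_u+\sqrt{a'_u}\,(L'_u-L_u)$. Summing the squared norms of the columns and using (5) proves Part 1.

*Part 2.* Taylor's theorem for the function $(1-y)_+^4$ gives

$$h_e'^4-h_e^4=-4h_e^3\big(a'(e)-a(e)\big)+R_e,\qquad0\le R_e\le6\hat h_e^2\big(a'(e)-a(e)\big)^2.$$

By Cauchy–Schwarz, we can write $R_e=c_e\sum_{u\in e}(a'_u-a_u)^2$ with $0\le c_e\le6\ell\hat h_e^2$. Multiply by $w_e$, sum over the edges, and substitute $a'_u-a_u=2\sqrt{a_u}\,\zeta_u+\zeta_u^2$ in the linear term:

$$F'-F=-8W\zeta-4\sum_u\zeta_u^2L_u+\sum_u(a'_u-a_u)^2\sum_{e\ni u}c_ew_e .$$

Since $\sum_{e\ni u}\hat p_{ue}^2\le2$, inequality (9) bounds the $\Sigma$-norm of each inner sum by $6\sqrt6\,\ell$. Also $(a'_u-a_u)^2\le4\zeta_u^2$. The last two terms therefore have total $\Sigma$-norm $O(\ell\|\zeta\|^2)=O(\ell\Lambda)$. □

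**Theorem 5.5.** *For every $r>0$, Algorithm 1 is $(\varepsilon,\delta)$-DP on all instances with edges of size at most $\ell$.*

*Proof.* Since $A=\sigma^2\Sigma+WW^\top$, both $A^{-1/2}W$ and $\sigma A^{-1/2}\Sigma^{1/2}$ have operator norm at most 1. By (5) and Lemma 5.4,

$$\|F'-F\|_{\gamma^2A}\le\frac{8\|\zeta\|+\|\xi\|_\Sigma/\sigma}\gamma=O\Big(\frac{\ell\sqrt\Lambda}\gamma\Big)=O\Big(\frac\varepsilon{c_0\sqrt\Lambda}\Big).$$

With $D=W'-W$, we have $A'-A=\sigma^2(\Sigma'-\Sigma)+WD^\top+DW^\top+DD^\top$. By (6) and Lemma 5.4,

$$\|A^{-1/2}(A'-A)A^{-1/2}\|_F\le\frac{\sqrt{54\Lambda}}\sigma+\frac{2\|\Sigma^{-1/2}D\|_F}\sigma+\frac{\|\Sigma^{-1/2}D\|_F^2}{\sigma^2}=O\Big(\frac\varepsilon{c_0\Lambda}\Big).$$

For large $c_0$, Lemma 3.3 applies. □

This proof places no limit on the number of deleted users.

### 5.4 Utility

**Lemma 5.6.** *Let $N\le1/\delta$ and $t\ge1$. If $r\ge2r_t$, then $\Psi^*(\mathbf I,r)\le2\sigma^2t$. If $r\ge2\Delta_1$, then $\Psi^*(\mathbf I,r)\le1$.*

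*Proof.* Take $B$ and $C$ from Definition 3.1. Set $\Sigma=\mathrm{Id}+C$, with $a_u=1$ on $B$ and $a_u=\delta$ elsewhere. Set $\nu_{ue}=0$ on the edges meeting $B$.

For $u\notin B$, Lemma 3.5 gives a probability vector $(\mu_{ue})_e$ on the remaining edges of $u$ such that $\sum_ew_ew_e^\top/\mu_{ue}\preceq\frac\pi2r_t^2\Sigma$. The choice $\nu_{ue}=2/\mu_{ue}$ satisfies both constraints in (3). The objective is at most

$$N\delta+5\Lambda|B|+\sigma^2\operatorname{tr}C\le2\sigma^2t.$$

For the second claim, repeat the argument with $B=\emptyset$, $C=0$, and $\Delta_1$ in place of $r_t$. □

**Lemma 5.7.** *There is a public number $K=O(\ell^2\Lambda^3/\varepsilon^2)$ with the following property. If $N\le1/\delta$, $1\le t\le d$ and $\Psi^*(\mathbf I,r)\le2\sigma^2t$, then Algorithm 1 has error at most $K(\Delta_t+\sqrt d\,r)$ with probability at least $1-\delta$.*

*Proof.* The computed point has value at most $3\sigma^2t$. The inequality $a\le H(a)+2\delta$ gives $\sum_ua_u\le\sigma^2t$, and (4) gives $\operatorname{tr}\Sigma\le8d$.

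*Bias.* Form a random set $S$ by including each user $u$ independently with probability $a_u$. For every edge,

$$1-h_e^4\le4\min(1,a(e))\le7\big(1-\exp(-a(e))\big)\le7\Pr[e\cap S\ne\emptyset].$$

Thus $\mathbf Q(\mathbf I)-F=7\,\mathbb E\sum_{e\cap S\ne\emptyset}c_ew_e$ for fixed coefficients $c_e\in[0,1]$. By (2), its norm is at most $7(1+\mathbb E|S|/t)\Delta_t\le7(1+\sigma^2)\Delta_t$.

*Noise.* Let $U$ consist of the $t$ users with the largest $\|L_u\|$, or of all users if $N<t$. Every signed sum of the vectors $L_u$, $u\in U$, lies in $\ell Z_U$. Averaging over random signs gives $\sum_{u\in U}\|L_u\|^2\le\ell^2\Delta_t^2$. Every other user therefore has $\|L_u\|^2\le\ell^2\Delta_t^2/t$. It follows that

$$\operatorname{tr}A\le8\sigma^2dr^2+(1+\sigma^2)\ell^2\Delta_t^2.$$

By Gaussian concentration, the noise has norm at most $\gamma(1+\sqrt{2\Lambda})\sqrt{\operatorname{tr}A}$ with probability at least $1-\delta$. Substituting the values of $\sigma$ and $\gamma$ finishes the proof. □

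### 5.5 Choosing the Threshold

We use SVT to find the top of a short range of thresholds, and Lepskii's rule [19] to choose within that range. Let $J=\lceil\log_2d\rceil+1$ and $(\varepsilon_0,\delta_0)=(\varepsilon,\delta)/(J+1)$. In this subsection, the program and the quantities $\Lambda,\sigma,\gamma,K$ are defined with $(\varepsilon_0,\delta_0)$.

```
Algorithm 2: Multiple queries with self-joins
Input: I, ε, δ
1  run SVT with budget ε₀ and threshold −1 − (6/ε₀) ln(2/δ₀)
     on f_i = −Ψ(x(I, 2^i)) / (6Λ), for i = 1, 2, ...
2  r̂ ← 2^i for the returned index i
3  for each candidate r in {r̂, r̂/2, ..., r̂/2^(J−1)}:
4      Y_r ← Algorithm 1 on (I, r, ε₀, δ₀)
5  call r consistent if ‖Y_r − Y_r'‖ ≤ 4K√d · r' for all candidates r' > r
6  return Y_r for the smallest consistent candidate r
```

**Theorem 5.8.** *Let $\varepsilon\le1$ and $\delta\le1/100$, and let edges have size at most $\ell$. Algorithm 2 is $(\varepsilon,\delta)$-DP. On every admissible instance, with probability at least $1-\delta$, it halts in polynomial time with error*

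$$O\Big(\frac{\ell^2\log^5(d/\delta)}{\varepsilon^2}\Big)\cdot\min_{1\le t\le d}\big(\Delta_t+\sqrt d\,r_t\big).$$

*Proof.* *Privacy.* By Lemma 5.3, each $f_i$ has sensitivity at most $(5\Lambda+1)/(6\Lambda)\le1$. Privacy then follows from Theorem 5.5 and basic composition over SVT and the $J$ releases.

*Utility.* Let $k$ be the least integer with $2^k\ge2\Delta_1$. Admissibility gives $1\le k\le1/\delta+2$, and Lemma 5.6 gives $f_k\ge-1$. By Lemma 3.4, with probability at least $1-\delta_0$, SVT stops within $k$ steps and

$$\hat r\le4\Delta_1,\qquad\Psi^*(\mathbf I,\hat r)=O(\Lambda^2/\varepsilon_0)\le\sigma^2.\tag{10}$$

Fix a minimizing $t$ and put $r^\circ=\max(2r_t,\Delta_t/\sqrt d)$. We apply Lemma 5.7 at most once to each release, so the total failure probability is at most $(J+1)\delta_0=\delta$.

Suppose first that $\hat r<r^\circ$. By (10) and Lemma 5.7 with $t=1$, the release $Y_{\hat r}$ has error at most $2K\sqrt d\,r^\circ$. The output is within $4K\sqrt d\,\hat r$ of it, so the error is at most $6K\sqrt d\,r^\circ$.

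Otherwise, let $r^*$ be the smallest candidate that is at least $r^\circ$. The smallest of all candidates is at most $\hat r/d\le4r^\circ$, so $r^*\le4r^\circ$. By Lemmas 5.6 and 5.7, each $Y_r$ with $r\ge r^*$ has error at most $2K\sqrt d\,r$. Hence $r^*$ is consistent, and the output is within $4K\sqrt d\,r^*$ of $Y_{r^*}$. The error is at most $24K\sqrt d\,r^\circ$.

In both cases, the theorem follows from $\sqrt d\,r^\circ\le2(\Delta_t+\sqrt d\,r_t)$ and the value of $K$. □

## 6 OPTIMALITY

**Corollary 6.1.** *On every admissible instance, with probability at least $1-\delta$, Algorithm 2 has error $\tilde O(s_1+\dots+s_{\lceil\sqrt d\rceil})$.*

*Proof.* Take $t=\lceil\sqrt d\rceil$ in Theorem 5.8. By (2) and $r_t\le s_{t+1}$, both $\Delta_t$ and $\sqrt d\,r_t$ are at most $s_1+\dots+s_t$. □

For instance optimality, we run a greedy procedure that produces both an ellipsoid for our mechanism and a lower bound for every tailored mechanism.

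**Theorem 6.2.** *Let $\varepsilon\le1$ and $\delta\le1/100$, and let edges have size at most $\ell$. For every integer $\rho\ge1$, Algorithm 2 is $(\rho,c)$-optimal in the sense of Definition 3.2, with*

$$c=O\Big(\frac{\ell^3\log^6(d/\delta)}{\varepsilon^2}\Big)\cdot\Big(d^{1/3}+\sqrt{d/\rho}\Big).$$

*Proof.* Fix an admissible instance and let $m=\min(\rho,\lceil d^{1/3}\rceil)$. For $i=1,\dots,m$, choose a new user $u_i$ and a vector $z_i\in Z_{u_i}$ maximizing the distance $R_i$ from the span of $z_1,\dots,z_{i-1}$. Stop early if no choice has positive distance.

Let $m'$ be the number of steps taken, and let $q_1,\dots,q_{m'}$ be the Gram–Schmidt orthonormalization of the $z_i$. We have $\Delta_1=R_1\ge R_2\ge\cdots$. Put $\Gamma^2=\sum_iR_i^2$.

*Upper bound on our error.* Set

$$r=\Gamma/\sqrt m,\qquad B=\{u_1,\dots,u_{m'}\},\qquad C=\sum_i(R_i/r)^2q_iq_i^\top,$$

so that $\operatorname{tr}C=m$. Take any $z\in Z_u$ with $u\notin B$, and let $y_i$ be its squared distance from the span of $q_1,\dots,q_{i-1}$.

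The greedy rule gives $y_i\le R_i^2$ for $i\le m'$. Also $y_{m'+1}\le r^2$: it is zero after an early stop, and otherwise it is at most $R_m^2\le r^2$. Therefore

$$\frac{\|z\|^2_{\mathrm{Id}+C}}{r^2}=\frac{y_{m'+1}}{r^2}+\sum_{i\le m'}\frac{y_i-y_{i+1}}{r^2+R_i^2}\le1+\int_0^{\Gamma^2}\frac{dy}{r^2+y}=1+\ln(1+m).$$

This bounds $r_m$. By (2), $\Delta_m\le m\Gamma$. Hence

$$\Delta_m+\sqrt d\,r_m\le\Gamma\Big(m+\sqrt{\tfrac dm\big(1+\ln(1+m)\big)}\Big).\tag{11}$$

*Lower bound on $\mathcal L$.* Since $\langle q_i,z_i\rangle=R_i$, we have $\sum_{e\ni u_i}|\langle q_i,w_e\rangle|\ge R_i$. After reversing $q_i$ if necessary, the edges of $u_i$ with $\langle q_i,w_e\rangle>0$ account for at least $R_i/2$ of this sum.

Assign each edge to one of its users uniformly at random. Let $E_i$ contain the edges assigned to $u_i$ that have $\langle q_i,w_e\rangle>0$. These sets are disjoint, and $g_i=\langle q_i,\sum_{e\in E_i}w_e\rangle$ has mean at least $R_i/(2\ell)$. Some assignment therefore has $\|g\|\ge\Gamma/(2\ell)$.

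All instances $\mathbf I_b$ in Lemma 4.1 belong to $\mathcal D_\rho(\mathbf I)$, so

$$\mathcal L(\mathbf I,\rho)\ge\Gamma/(18\ell).\tag{12}$$

Finally, $m\le2d^{1/3}$ and $\sqrt{d/m}\le d^{1/3}+\sqrt{d/\rho}$. Combining (11) and (12) with Theorem 5.8 completes the proof. □

## 7 DISCUSSION

Our upper and lower bounds match up to logarithmic factors only for constant $\varepsilon$ and $\ell$. As in [10], the error scales with $\varepsilon^{-2}$, and our logarithmic factors are larger than theirs. For $\ell\ge2$, we do not know whether Theorem 6.2 remains true if the benchmark allows only whole-user deletions. Program (3) can be solved in polynomial time, but it has a semidefinite constraint for each user, and we have not implemented it.
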